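\documentclass{elsart}
\usepackage{amssymb,amsmath,stmaryrd}

\newcommand{\svee}{\operatornamewithlimits{\varovee}}
\def\0{{\mathbf{0}}}
\def\1{{\mathbf{1}}}
\newcommand{\rsplit}{\langle\cdot\rangle^+_-}
\newcommand{\rweak}{\langle\cdot\rangle_=}
\newcommand{\rstrong}{\langle\cdot\rangle_0}

\begin{document}
\begin{frontmatter}

\title{A short proof of the corrected M\"obius inversion theorem on symmetric
ordered structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Grabisch's inversion theorem for the symmetric maximum asserts that, if $|g|$
is isotone and the computation rule lies between the splitting rule and the
weak rule, then convolving $g$ with an inverse of the Riemann function solves
the M\"obius equation. As printed, the assertion is false. We show that its
conclusion holds exactly when $g$ never takes opposite non null values at
comparable points. The proof is short and uses only the diagonal of the
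inverse, so it applies to every kernel with unit diagonal. We also prove the
negative part of the theorem, and characterize the rules for which the
corrected statement holds with the canonical pseudo-inverse.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Let $L$ be a linearly ordered set which is symmetric around a central element
$\0$ and has top $\1$. Grabisch \cite{gra04} equips $L$ with a symmetric maximum
$\varovee$ and a symmetric minimum $\varowedge$, which replace sum and product
when gains and losses are measured on an ordinal scale. Since $\varovee$ is not
associative, sums are evaluated by a \emph{computation rule}
$\langle\cdot\rangle$. The counterpart of classical M\"obius inversion
\cite{rot64} is then the following problem: given an $L$-valued function $g$ on
a locally finite poset $X$ with a least element, find $f$ such that
\begin{equation}
\label{eq:mob}
g(x)=\langle\svee_{y\leq x}f(y)\rangle,\quad\forall x\in X.
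\end{equation}

The main result of \cite{gra04} (Theorem 13 in the arXiv version, whose
numbering we follow) makes two assertions about functions $g$ such that $|g|$
is isotone. The notation is recalled in the next sections.
\begin{itemize}
\item[(\textbf{A})] For every rule in $[\rsplit,\rweak]$ and every inverse
$\zeta^{-1}$ of the Riemann function, the convolution $g\circledast\zeta^{-1}$
solves (\ref{eq:mob}).
\item[(\textbf{B})] For rules in $]\rweak,\rstrong]$, the convolution of $g$
with the canonical pseudo-inverse need not solve (\ref{eq:mob}).
\end{itemize}
Assertion (\textbf{A}) needs a correction, as an example from
\cite[Section 5.2]{gra04} itself shows.
\begin{exmp}
\label{ex:chain}
Let $X$ be the chain $0<p$, with $g(0)=\1$ and $g(p)=-\1$. Then $|g|$ is
constant, hence isotone. Whatever the rule, (\ref{eq:mob}) forces $f(0)=\1$ and
$\1\varovee f(p)=-\1$. But $\1\varovee f(p)$ is $\0$ or $\1$, so there is no
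solution.
\end{exmp}
The missing hypothesis is a sign condition:
\begin{itemize}
\item[(\textbf{S})] there are no $y<x$ in $X$ with $g(y)=-g(x)\neq\0$.
\end{itemize}
We prove that, under the hypotheses of (\textbf{A}), its conclusion is
\emph{equivalent} to (\textbf{S}). Thus we prove every true instance of
(\textbf{A}) and refute all the others.

\bigskip

The only earlier argument we know is in the appendix of \cite{gra04}. It uses
the values of $\zeta^{-1}$ on covering pairs and a comparison between rules to
compute $f=g\circledast\zeta^{-1}$ case by case, in a lemma with four parts.
The sum in (\ref{eq:mob}) is then split along the set where $g$ equals
$a:=g(x)$: one has $f=a$ at the minimal points of this set, while a cancellation
gives $|f|<|a|$ at its other points. The gap is that item (iv) of that lemma,
which requires $|g(y)|<|a|$, is also applied when $g(y)=-a$.

We keep from this argument the choice of a minimal point. Our simplification is
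that no cancellation has to be established. It is enough to know that
$f(y)\neq-a$ when $g(y)=a$, and this holds because $a$ is one of the terms of
$f(y)$. The covering relation, the description of the inverses and the
computation of $f$ by cases all disappear. Of $\zeta^{-1}$ we use only
$\zeta^{-1}(x,x)=\1$.

The ordinal M\"obius transform of capacities goes back to Marichal and to
Mesiar; references are given in \cite[Section 4]{gra03}, where (\textbf{A}) is
recalled for the splitting and weak rules, without proof and without
(\textbf{S}). Computation rules were later formalized by Couceiro and Grabisch
\cite{cogr13}. We take only definitions and Example \ref{ex:chain} from these
works, and rely on none of their results.

\bigskip

Section 2 fixes the notation. Section 3 recalls computation rules and proves the
one property of them that we need. Section 4 proves the corrected form of
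(\textbf{A}), and then (\textbf{B}). Section 5 concludes with the case of
capacities.

\section{Preliminaries}
Let $L^+$ be a linearly ordered set with bottom $\0$ and top $\1\neq\0$. We
obtain $L$ by placing below $L^+$ a reversed copy $\{-a\mid a\in L^+\}$, with
$-\0=\0$. For $a\in L^+$ we put $-(-a):=a$ and $|a|=|-a|:=a$.

The \emph{symmetric maximum} $a\varovee b$ is $\0$ if $b=-a$, and otherwise is
the element of $\{a,b\}$ of largest absolute value. The \emph{symmetric minimum}
$a\varowedge b$ is $-(|a|\wedge|b|)$ if $a,b$ have opposite signs, and
$|a|\wedge|b|$ otherwise. In particular,
\begin{equation}
\label{eq:min}
|a\varowedge b|\leq|a|,\qquad a\varowedge\1=a.
\end{equation}

Throughout, $X$ is a locally finite poset with least element $0$, so that every
set $[0,x]=\{y\mid y\leq x\}$ is finite. (In \cite{gra04}, $0$ is called the
unique minimal element and is used as a least element.) We write $y\prec x$ when
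$x$ covers $y$. \emph{Isotone} means order preserving.

\section{Computation rules}
In a finite family of elements of $L$, two non null terms $a,-a$ are
\emph{maximal opposite} if no term has a larger absolute value. The family
\emph{fulfills associativity} if it has at most two terms or has no maximal
opposite terms. All bracketings of its symmetric maximum then agree. The result
is $\0$ for the empty family and for $(a,-a)$, and otherwise is the term of
largest absolute value.

A \emph{computation rule} deletes terms from each family $\{a_i\}_{i\in I}$ so
that the remainder fulfills associativity. The symmetric maximum of the
remainder is the \emph{value} $\langle\svee_{i\in I}a_i\rangle$ of the family,
so the value is $\0$ or an undeleted term. It must be obtainable by reordering
and bracketing the original terms. As in \cite{cogr13}, it depends neither on
the order of the terms nor on null terms.

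The three basic rules delete nothing from a family fulfilling associativity, and
treat the other families as follows.
\begin{enumerate}
\item The \emph{splitting rule} $\rsplit$ deletes all terms.
\item The \emph{weak rule} $\rweak$ deletes all occurrences of the maximal
opposite terms, and repeats this until associativity is fulfilled.
\item The \emph{strong rule} $\rstrong$ deletes one pair of maximal opposite
terms, and repeats this until associativity is fulfilled.
\end{enumerate}
One rule is below another if, in every family, it deletes all the terms deleted
by the other. Intervals of rules refer to this order. So a rule in
$[\rsplit,\rweak]$ deletes at least what the weak rule deletes, and at most what
the splitting rule deletes.

\begin{lem}
\label{lem:value}
Take a rule in $[\rsplit,\rweak]$, an element $a\neq\0$ of $L$, and a finite
family whose terms have absolute value at most $|a|$. The family has value $a$
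if and only if $a$ occurs in it and $-a$ does not.
\end{lem}
\begin{pf}
If $a$ does not occur, it cannot be the value. If $a$ occurs and $-a$ does not,
nothing is deleted and the value is $a$. If both occur, either the family is
$(a,-a)$, with value $\0$, or the weak rule, and hence our rule, deletes every
occurrence of $a$.
\qed
\end{pf}

\section{The ordinal inversion formula}
For $g:X\longrightarrow L$ and a kernel $h:X^2\longrightarrow L$, the
convolution is defined, with the same rule as in (\ref{eq:mob}), by
\begin{equation}
\label{eq:conv}
(g\circledast h)(y):=\langle\svee_{u\leq y}[g(u)\varowedge h(u,y)]\rangle.
\end{equation}
For two kernels, $(h\circledast k)(x,y):=\langle\svee_{x\leq u\leq
y}[h(x,u)\varowedge k(u,y)]\rangle$. The \emph{Riemann function} $\zeta(x,y)$ is
$\1$ if $x\leq y$ and $\0$ otherwise. An \emph{inverse} of $\zeta$ is a kernel
$h$ such that $h\circledast\zeta$ or $\zeta\circledast h$ is $\1$ on the
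diagonal and $\0$ elsewhere. At $(x,x)$ both products reduce to $h(x,x)$, so
every inverse satisfies $h(x,x)=\1$.

\subsection{Rules between the splitting rule and the weak rule}
We can now state and prove the corrected form of (\textbf{A}).
\begin{thm}
\label{th:main}
Take a rule in $[\rsplit,\rweak]$ and $g:X\longrightarrow L$ with $|g|$ isotone.
Let $h$ be any kernel with $h(x,x)=\1$ for all $x$, for instance any inverse of
the Riemann function. Then $f:=g\circledast h$ solves (\ref{eq:mob}) if and only
if $g$ satisfies (\textbf{S}).
\end{thm}
\begin{pf}
By (\ref{eq:min}), the term of index $u$ in the sum (\ref{eq:conv}) defining
$f(y)$ has absolute value at most $|g(u)|\leq|g(y)|$, and the term of index $y$
is $g(y)$. Hence $|f(y)|\leq|g(y)|\leq|g(x)|$ whenever $y\leq x$. So
(\ref{eq:mob}) holds at $x$ if $g(x)=\0$. If $a:=g(x)\neq\0$, then by
Lemma~\ref{lem:value} it holds at $x$ if and only if
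\begin{equation}
\label{eq:crit}
\text{on $[0,x]$, the function $f$ takes the value $a$ but not the value $-a$.}
\end{equation}

Assume (\textbf{S}), so that each $y\leq x$ has either $g(y)=a$ or $|g(y)|<|a|$.
\begin{itemize}
\item \emph{The value $a$ is taken.} Choose $y\leq x$ minimal with $g(y)=a$. One
term of $f(y)$ is $a$ and the others are smaller in absolute value, so $f(y)=a$.
\item \emph{The value $-a$ is not taken.} Let $y\leq x$. If $|g(y)|<|a|$, then
$|f(y)|<|a|$. If $g(y)=a$, then $a$ is a term of $f(y)$, so $f(y)\neq-a$ by
Lemma~\ref{lem:value} applied to $-a$.
\end{itemize}

Conversely, suppose $y<x$ and $g(y)=-g(x)\neq\0$. Condition (\ref{eq:crit}) at
$y$ requires $f$ to take the value $g(y)$ on $[0,y]$, and (\ref{eq:crit}) at $x$
forbids it. So $f$ is not a solution.
\qed
\end{pf}

\subsection{Other rules}
The \emph{canonical pseudo-inverse} is the kernel $\mu$ with $\mu(x,x)=\1$,
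$\mu(x,y)=-\1$ if $x\prec y$, and $\mu(x,y)=\0$ otherwise. Up to null terms,
$(g\circledast\mu)(y)$ has as its terms $g(y)$ and the $-g(u)$ with $u\prec y$.

Example \ref{ex:chain} already proves (\textbf{B}) as stated, for each rule in
$]\rweak,\rstrong]$. For the strong rule, failure persists under (\textbf{S}).
\begin{exmp}
Take the strong rule, $X=2^{\{1,2\}}$ and $g\equiv\1$. For $f=g\circledast\mu$
we get $f(\emptyset)=\1$, $f(\{1\})=f(\{2\})=\0$, and
\[
f(\{1,2\})=\langle\1\varovee(-\1)\varovee(-\1)\rangle_0=-\1.
\]
At $x=\{1,2\}$, the right-hand side of (\ref{eq:mob}) is therefore $\0\neq g(x)$.
\end{exmp}

This completes the treatment of (\textbf{A}) and (\textbf{B}). As a complement,
the same method identifies the rules which fail under (\textbf{S}). Call a rule
\emph{reversing} if it gives the value $-a\neq\0$ to some family in which $a$
occurs exactly once and all terms have absolute value at most $|a|$.
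\begin{prop}
\label{prop:rules}
For any computation rule, the following are equivalent:
\begin{itemize}
\item[(i)] $g\circledast\mu$ solves (\ref{eq:mob}) for every $X$ and every $g$
such that $|g|$ is isotone and (\textbf{S}) holds;
\item[(ii)] the rule is not reversing.
\end{itemize}
\end{prop}
The proof is given in the Appendix.

\begin{rem}
Under (\textbf{S}), failure does not occur for every rule in
$]\rweak,\rstrong]$. Suppose $L$ has an element $c$ with $\0<c<\1$, and consider
the rule which performs the first round of deletions of the weak rule and then
applies the strong rule. It lies between these two rules, and differs from the
weak rule on $(\1,-\1,c,c,-c)$. It is not reversing, since it never returns one
of the maximal opposite terms of the original family.
\end{rem}

\section{Application to capacities and perspectives}
Condition (\textbf{S}) is automatic when $g$ takes its values in $L^+$. In
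particular, Theorem \ref{th:main} applies to every capacity on a finite set $N$,
that is, to every isotone $v:2^N\longrightarrow L^+$ with $v(\emptyset)=\0$ and
$v(N)=\1$. The use of (\textbf{A}) for capacities in \cite{gra04} is thus
unaffected by the correction.

The isotonicity of $|g|$ gives the bound $|f|\leq|g|$, which lets us look only
at the terms of largest absolute value. We have not studied (\ref{eq:mob})
without this hypothesis, where the action of the rule on smaller terms also
matters.

\appendix

\section{Proof of Proposition \ref{prop:rules}}
\begin{pf}
Put $f:=g\circledast\mu$.

(ii) $\Rightarrow$ (i). The ``if'' part of Lemma \ref{lem:value} holds for every
rule, because all bracketings of such a family give $a$. The proof of
sufficiency in Theorem~\ref{th:main} uses the ``only if'' part just once, to
exclude $f(y)=-a$ when $g(y)=a$. By (\textbf{S}), no term $-g(u)$ with $u\prec y$
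equals $a$. So $a$ occurs exactly once among the terms of $f(y)$, and (ii) gives
$f(y)\neq-a$.

(i) $\Rightarrow$ (ii). Suppose $(a,b_1,\ldots,b_k)$ has value $-a\neq\0$, with
$b_i\neq a$ and $|b_i|\leq|a|$ for all $i$. Then some $b_i$ equals $-a$. Let
$X=\{0,p,y_1,\ldots,y_k,t\}$ have bottom $0$ and top $t$, the only other strict
relations being $p<y_i$ when $b_i=-a$. Define
\[
g(0):=\0,\qquad g(p)=g(t):=a,\qquad g(y_i):=-b_i.
\]
Then $|g|$ is isotone. Condition (\textbf{S}) holds, since every pair $y<x$
involves $0$, $p$ or $t$, and $g$ never takes the value $-a$.

The elements covered by $t$ are exactly the $y_i$, so $f(t)=-a$. Also $f(0)=\0$
and $f(p)=a$. If $b_i=-a$, then $f(y_i)=a\varovee(-a)=\0$, and otherwise
$|f(y_i)|\leq|b_i|<|a|$. So in $\{f(y)\}_{y\leq t}$ each of $a,-a$ occurs once,
and all other terms are smaller in absolute value. In any bracketing, the
smallest bracket containing both equals $a\varovee(-a)=\0$. The value of the
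family is therefore not $a$, and (\ref{eq:mob}) fails at $t$.
\qed
\end{pf}

\end{document}
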